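\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\def\cS{{\mathcal S}}
\def\st{\, : \,}
\def\pd{{\bf PD}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Convergence of Irregular Sampling
in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Iske states that kernel regression with a continuous positive
definite kernel converges in the norm of the reproducing kernel Hilbert space
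(RKHS), for every target in that space, if the fill distances tend to zero.
We derive it in one step from the fact that a dense set meets every non-empty
open set. The proof needs no extension from a dense subspace, no orthogonal
complement, and no Cauchy or weakly convergent sequence. It applies to all
dense sequences of sampling points on arbitrary domains. We also recover
Iske's uniform convergence rates for H\"older continuous kernels.
\end{abstract}

%---------------------------------------------------------------
\section{Introduction}
%---------------------------------------------------------------
Kernel regression recovers a function $f : \Omega \longrightarrow \R$, where
$\Omega \subset \R^d$, by interpolating its samples with a linear combination
of kernel functions centred at the sampling
points~\cite{Iske2018,Wendland2005}. The natural targets are the elements of
the kernel's {\em reproducing kernel Hilbert space}
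(RKHS)~\cite{Aronszajn1950}.

\medskip
Iske~\cite[Theorem~2]{Iske2025} (see also~\cite[Theorem~8.37]{Iske2018}) proved
that the method converges in the RKHS norm whenever the kernel is continuous
and the fill distances tend to zero. Convergence criteria in terms of the power
function are due to Karvonen~\cite{Karvonen2022} and to Albrecht and
Iske~\cite{AI2025}. Related results for collocation were obtained by Hon and
Schaback~\cite{HS2008} and, for nonlinear problems, by Bacchetta, Ehring and
Haasdonk~\cite{BEH2026}.

\medskip
The proofs known to us work their way from special targets to general ones,
or construct a limit and identify it, or show that an orthogonal complement
is trivial. In this note we avoid all three. We keep the target and a vector
of coefficients fixed, and we regard the error as a function of the centres
alone. The centres with small error form an open set, and so they can be
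chosen among the sampling points.

The idea of replacing centres by nearby sampling points is already in Iske's
proof. The continuity property behind it is standard, and it also yields the
separability of the RKHS~\cite[Section~4.3]{Steinwart2008}. Our contribution
is the observation that this replacement, made once inside the error of the
given target, is the entire proof. We know no earlier account of this
argument, although one so elementary may well have occurred to others.

\medskip
The note is organized as follows. Section~\ref{sec:features} proves the two
standard facts that we use. Section~\ref{sec:problem} states the problem, and
Section~\ref{sec:assumptions} lists the assumptions.
Section~\ref{sec:convergence} contains the proof, a comparison with the earlier
ones, and the uniform error bounds.

%---------------------------------------------------------------
\section{Two Key Features of Kernel Regression}
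\label{sec:features}
%---------------------------------------------------------------
We adopt the setting and the notation of~\cite{Iske2025}.

\begin{definition}
Let $\Omega \subset \R^d$. We write $K \in \pd(\Omega)$ if
$K : \Omega \times \Omega \longrightarrow \R$ is continuous and symmetric, and
if the matrix $A_{K,Z} = (K(z,z'))_{z,z' \in Z}$ is positive definite for every
non-empty finite set $Z \subset \Omega$.
\end{definition}

Let $K \in \pd(\Omega)$ and put $K_x := K(x,\cdot)$. The RKHS of $K$ is defined
as the completion
\begin{equation}
\label{equ:rkhs}
    \cH_{K,\Omega} := \overline{ {\rm span} \{ K_x \st x \in \Omega \} }
\end{equation}
under the inner product given by $(K_x,K_y)_K = K(x,y)$. Its elements are
functions on $\Omega$, with values $f(x) = (K_x,f)_K$.

\bigskip
{\bf Feature~1:}
{\em The map $x \longmapsto K_x$ from $\Omega$ to $\cH_{K,\Omega}$ is
continuous.} This follows from the continuity of $K$, since
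\begin{equation}
\label{equ:dist}
    \| K_x - K_y \|_K^2 = K(x,x) - 2 K(x,y) + K(y,y).
\end{equation}

\medskip
{\bf Feature~2:}
{\em Interpolants are best approximations.} Let $Z \subset \Omega$ be finite
and non-empty, and let $\cS_{K,Z} := {\rm span} \{ K_z \st z \in Z \}$. As
$A_{K,Z}$ is invertible, each $f \in \cH_{K,\Omega}$ agrees on $Z$ with exactly
one $s_{f,Z} \in \cS_{K,Z}$. The interpolation conditions read
$(K_z, f - s_{f,Z})_K = 0$ for $z \in Z$, and hence
\begin{equation}
\label{equ:best}
    \| f - s \|_K^2 = \| f - s_{f,Z} \|_K^2 + \| s_{f,Z} - s \|_K^2
    \geq \| f - s_{f,Z} \|_K^2
    \quad \mbox{ for } s \in \cS_{K,Z}.
\end{equation}

%---------------------------------------------------------------
\section{Problem Formulation and Notation}
\label{sec:problem}
%---------------------------------------------------------------
Given pairwise distinct sampling points $x_1,x_2,\ldots$ in $\Omega$ and a
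target $f \in \cH_{K,\Omega}$, we put
$$
    X := \{ x_k \st k \in \N \}, \qquad
    X_n := \{ x_1,\ldots,x_n \}, \qquad
    s_n := s_{f,X_n}.
$$
The {\em fill distance} of a non-empty finite set $Z \subset \Omega$ is
$$
    h(Z,\Omega) := \sup_{y \in \Omega} \, \min_{z \in Z} \| y - z \|_2,
$$
and we abbreviate $h_n := h(X_n,\Omega)$.

\medskip
{\bf Problem Formulation:}
Show that $h_n \to 0$ implies $\| s_n - f \|_K \to 0$, for every
$K \in \pd(\Omega)$ and every $f \in \cH_{K,\Omega}$. This is the statement
of~\cite[Theorem~2]{Iske2025}.

%---------------------------------------------------------------
\section{Minimalistic Assumptions}
\label{sec:assumptions}
%---------------------------------------------------------------
\subsection{Assumptions on the Kernel and on the Target Functions}
For convergence in the RKHS norm we assume only $K \in \pd(\Omega)$ and
$f \in \cH_{K,\Omega}$. The kernel need not be bounded or uniformly continuous.
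The set $\Omega$ need not be open, closed or bounded. Openness and density
always refer to the relative topology of $\Omega$ or of its powers $\Omega^m$.

\subsection{Assumptions on the Sampling Points}
We assume that $X$ is dense in $\Omega$. This holds if $h_n \to 0$, because
every point of $\Omega$ lies within distance $h_n$ of $X_n$. Density is the
weaker condition: an unbounded set $\Omega$ contains dense sequences, although
$h_n = \infty$ for all $n$.

%---------------------------------------------------------------
\section{Convergence of Kernel Regression}
\label{sec:convergence}
%---------------------------------------------------------------
\subsection{Convergence in the RKHS Norm}

\begin{theorem}
\label{thm:main}
Let $K \in \pd(\Omega)$, and let $X$ be dense in $\Omega$, as is the case if
$h_n \to 0$. Then every $f \in \cH_{K,\Omega}$ satisfies
$$
    \| s_n - f \|_K \longrightarrow 0 \quad \mbox{ for } n \to \infty.
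$$
\end{theorem}

\begin{proof}
Let $\varepsilon > 0$. By~\eqref{equ:rkhs}, there are $c_1,\ldots,c_m \in \R$
for which the set
$$
    U := \Big\{ (y_1,\ldots,y_m) \in \Omega^m \st
    \Big\| f - \sum_{j=1}^m c_j K_{y_j} \Big\|_K < \varepsilon \Big\}
$$
is non-empty. It is open by Feature~1, so it contains a tuple from the dense
set $X^m$. Once $X_n$ contains the entries of this tuple, Feature~2 gives
$\| f - s_n \|_K < \varepsilon$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
Features~1 and~2 also enter the arguments below, when these are used to prove
Theorem~\ref{thm:main}. We record what each of them needs in addition.
\begin{itemize}
\item[(a)]
{\em Extension.} The proof in~\cite{Iske2025} treats three classes of targets
in turn: the functions $K_y$, their finite linear combinations, and the limits
of these. The last stage is written out in~\cite[Theorem~3.1]{AI2025}. It is an
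$\varepsilon/3$-argument based on the linearity and the uniform boundedness of
the operators $f \longmapsto s_{f,X_n}$. One can avoid these operators by
showing that the three classes lie in the closed span of the $K_{x_k}$, but the
stages remain. The proof above involves one target and no splitting of
the error.
\item[(b)]
{\em Construction of a limit.} One shows that $(s_n)_{n \in \N}$ is a Cauchy
sequence~\cite[Lemma~4.3]{AI2025}, or one extracts weakly convergent
subsequences and shows that they converge
strongly~\cite[Proposition~4.1]{BEH2026}. This takes completeness or weak
compactness, and a further step to identify the limit with $f$.
\item[(c)]
{\em Orthogonal complement.} The shortest alternative we know is folklore.
A function orthogonal to all $K_{x_k}$ vanishes on $X$, hence on $\Omega$. So
the $K_{x_k}$ span a dense subspace, and one concludes with Feature~2 as above.
Here one must first deduce from Feature~1 that all functions in
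$\cH_{K,\Omega}$ are continuous. The passage from a trivial complement to
density then rests on the projection theorem for closed subspaces of infinite
dimension, whose usual proof is a Cauchy sequence argument as in~(b). The proof
above needs neither result.
\end{itemize}
This comparison refers to the definition~\eqref{equ:rkhs}, which is the one
in~\cite{Iske2025}. If the RKHS is introduced axiomatically instead,
then~\eqref{equ:rkhs} is itself a standard consequence of the projection
theorem.
\end{remark}

\begin{remark}[Constrained approximation]
Unlike argument~(c), the proof does not depend on the approximants forming a
linear space. Prescribe arbitrary sets $\Gamma_m \subset \R^m$, not all empty,
and put
$$
    \cM(Z) := \Big\{ \sum_{j=1}^m c_j K_{y_j} \st
    m \in \N, \; c \in \Gamma_m, \; y \in Z^m \Big\}
    \qquad \mbox{ for } Z \subset \Omega.
$$
If $\varepsilon > \dist(f,\cM(\Omega))$, then $U$ is non-empty for some $m$ and
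some $c \in \Gamma_m$. So $U$ meets $X^m$, and
$\dist(f,\cM(X_n)) < \varepsilon$ for all large $n$. Since
$\cM(X_n) \subset \cM(\Omega)$, we obtain
$$
    \dist(f,\cM(X_n)) \longrightarrow \dist(f,\cM(\Omega))
    \quad \mbox{ for } n \to \infty,
$$
with distances taken in $\| \cdot \|_K$. This covers non-negative coefficients,
equal weights, and approximation with a bounded number of terms.
\end{remark}

\subsection{Uniform Convergence}
If $K$ is bounded, then Theorem~\ref{thm:main} gives uniform convergence,
because $|g(y)| \leq K(y,y)^{1/2} \| g \|_K$ for all $g \in \cH_{K,\Omega}$.
For completeness, we also derive the rates
of~\cite[Proposition~7 and Corollary~8]{Iske2025}.

\begin{definition}
Let $\alpha \in (0,1]$. We call $K \in \pd(\Omega)$ {\em locally
$\alpha$-H\"older continuous}, with constants $C,r > 0$, if
$$
    | K(x,y) - K(x,z) | \leq C \| y - z \|_2^\alpha
    \qquad \mbox{ for all } x,y,z \in \Omega \mbox{ with } \| y - z \|_2 < r.
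$$
\end{definition}

The proofs in~\cite{Iske2025} tacitly take $C$ and $r$ independent of $x$, and
the fill distance smaller than $r$. We state both conditions explicitly. The
next calculation is Iske's, except that we keep the norm of the residual in
the bound, which is a familiar device (cf.~\cite{Schaback1999}).

\begin{proposition}
\label{pro:uni}
Let $K \in \pd(\Omega)$ be locally $\alpha$-H\"older continuous with constants
$C,r$, and let $Z \subset \Omega$ be a non-empty finite set with
$h := h(Z,\Omega) < r$. Then every $f \in \cH_{K,\Omega}$ satisfies
$$
    \| f - s_{f,Z} \|_\infty
    \leq \sqrt{2 C h^\alpha} \, \| f - s_{f,Z} \|_K
    \leq \sqrt{2 C h^\alpha} \, \| f \|_K.
$$
\end{proposition}

\begin{proof}
For $y \in \Omega$ choose $z \in Z$ with $\| y - z \|_2 \leq h$.
By~\eqref{equ:dist},
$$
    \| K_y - K_z \|_K^2
    = \big( K(y,y) - K(y,z) \big) + \big( K(z,z) - K(z,y) \big)
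    \leq 2 C h^\alpha.
$$
The residual $e := f - s_{f,Z}$ vanishes at $z$, and so
$$
    |e(y)| = | (K_y - K_z, e)_K | \leq \sqrt{2 C h^\alpha} \, \| e \|_K.
$$
Finally, $\| e \|_K \leq \| f \|_K$ is the case $s = 0$ of~\eqref{equ:best}.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives the rate
${\mathcal O}(h_n^{\alpha/2})$ of~\cite{Iske2025} in a slightly stronger form.

\begin{corollary}
Let $K \in \pd(\Omega)$ be locally $\alpha$-H\"older continuous, and let
$h_n \to 0$. Then every $f \in \cH_{K,\Omega}$ satisfies
$$
    \| s_n - f \|_\infty = o \big( h_n^{\alpha/2} \big)
    \quad \mbox{ for } n \to \infty.
$$
\end{corollary}

\begin{proof}
For large $n$ we have $h_n < r$, so Proposition~\ref{pro:uni} applies to
$Z = X_n$. The factor $\| f - s_n \|_K$ in its first bound tends to zero by
Theorem~\ref{thm:main}.
\end{proof}

%---------------------------------------------------------------
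\section{Conclusion and Future Work}
%---------------------------------------------------------------
Kernel regression converges in the RKHS norm because good centres exist, they
form an open set, and the sampling points are dense. Beyond the definition of
the RKHS, the proof uses only the formulas~\eqref{equ:dist}
and~\eqref{equ:best}.

\medskip
Like the proof in~\cite{Iske2025}, ours gives no rate in the RKHS norm. It does
show where a rate would come from. If $U$ contains a product of open balls in
$\Omega$ of radius $\delta$, then $\| f - s_{f,Z} \|_K < \varepsilon$ for every
finite set $Z$ with $h(Z,\Omega) < \delta$. It may be worthwhile to estimate
$\delta$ in terms of $\varepsilon$ for rough kernels and concrete classes of
targets.

\end{document}
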